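# ON SOBOLEV EXTENSION OF QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$ and $1\le q,r\le\infty$. We show that all quasiconvex functions of class $W^{1,q}$ on a Euclidean ball of $\mathbb R^n$ admit (extended-real-valued) quasiconvex extensions of class $W^{1,r}_{\rm loc}(\mathbb R^n)$ if and only if
$$q>\tfrac{n+1}2\qquad\text{and}\qquad r<\min\big\{2-\tfrac1q,\ \tfrac{3q}{q+2}\big\}.$$

These two conditions are necessary for every nonempty bounded open convex set. In particular, each such set carries a Lipschitz quasiconvex function with no quasiconvex extension of locally finite Dirichlet energy. This is optimal, since every Lipschitz quasiconvex function on the ball has a quasiconvex extension whose gradient is locally in weak $L^2$.

2020 *Mathematics Subject Classification.* Primary 26B25, 46E35; Secondary 52A20.

*Key words and phrases.* Quasiconvex function, extension, Sobolev space, trace, convex body.

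## 1. Introduction

A function on a convex set is *quasiconvex* when its sub-level sets are convex. (Morrey's notion of the same name plays no role here.) A Lipschitz convex function always has a Lipschitz convex extension to the whole space, but a quasiconvex function may lose regularity when it is extended.

This loss has been studied by De Bernardi and Veselý. They proved in [1] that uniformly continuous quasiconvex functions on a uniformly convex set have uniformly continuous quasiconvex extensions. For a Lipschitz function on a Euclidean ball, their extension is $\frac12$-Hölder [1, Theorem 5.7]. They also found a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension, first on a disc [2] and recently on every convex body in dimension at least two [3, Theorem 5.3].

We ask how far the positive results of [1] can be improved if one requires an integrable gradient. Let $A\subset\mathbb R^n$, $n\ge2$, be a nonempty bounded open convex set. Call a pair $(q,r)\in[1,\infty]^2$ *admissible for $A$* if every quasiconvex $f\in W^{1,q}(A)$ has a quasiconvex extension in $W^{1,r}_{\rm loc}(\mathbb R^n)$. Without quasiconvexity one could take $r=q$. For the ball, the theorems just quoted exclude $r=\infty$ and provide no admissible pair. We prove that the admissible pairs for the ball are exactly those with
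$$q>\frac{n+1}2\quad\text{and}\quad r<r^*(q):=\begin{cases}3q/(q+2)&\text{if } q\le2,\\ 2-1/q&\text{if } 2\le q\le\infty,\end{cases}\tag{1}$$
and that no set $A$ has any other admissible pair. Thus the critical exponent $r^*(q)$ does not depend on the dimension, and it equals $2$ for Lipschitz functions. At $q=(n+1)/2$ extendability stops abruptly: even a bounded quasiconvex function on the ball may have no quasiconvex extension in $W^{1,1}_{\rm loc}$.

After the preliminaries, Section 3 shows that quasiconvex Sobolev functions have better boundary values than general ones. They are bounded above as soon as $q>(n+1)/2$, and their traces have an improved $L^1$-modulus of continuity. In Section 4 we combine these estimates with an explicit extension formula to obtain the positive result, Theorem 4.3. It is proved for Euclidean balls only, and hence for ellipsoids.

Section 5 contains the counterexamples, Proposition 5.1 and Theorem 5.6. They apply to every $A$ and include the endpoints in (1). They build on a device from [2, 3]: a flat piece of a level set, inserted after a plateau, bounds every quasiconvex extension from below on a half-space (see [3, Lemma 5.2 and Theorem 5.3]). We use it in a dense set of directions, starting from functions whose traces have critical regularity.

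## 2. Preliminaries

**2.1. Notation.** Throughout, $n\ge2$, $B$ is the open Euclidean unit ball of $\mathbb R^n$, and $S=\partial B$. The surface measure and the geodesic distance on $S$ are denoted by $\sigma$ and $\angle$. For $\theta\in S$ and $\rho>0$, put
$$\Delta(\theta,\rho):=\{\xi\in S:\angle(\xi,\theta)<\rho\},\qquad K(\theta,\rho):=\operatorname{int}\operatorname{conv}\Delta(\theta,\rho).$$
Then $K(\theta,\rho)=\{x\in B:\langle x,\theta\rangle>\cos\rho\}$ for $\rho\le\pi$, and
$$\angle(\theta,\theta')+\rho'\le\rho\quad\Rightarrow\quad K(\theta',\rho')\subset K(\theta,\rho).\tag{2}$$
We write $[f<\alpha]$ and $[f\le\alpha]$ for sub-level sets, and $t_+:=\max\{t,0\}$. The symbol $\lesssim$ denotes an inequality up to a multiplicative constant. In Sections 2–4 this constant depends only on $n,q,r$.

**2.2. Quasiconvex functions.** A function $F$ from a convex set into $[-\infty,\infty]$ is *quasiconvex* if $F(w)\le\max\{F(x),F(z)\}$ whenever $w\in[x,z]$. Such a function is Lebesgue measurable, and we say that it belongs to a Sobolev space if its equivalence class does.

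The functions to be extended are real-valued on an open convex set, and an extension must agree with them at every point of that set. Extensions may take infinite values. Those constructed in Section 4 are finite except at one point at most, and are finite everywhere if the given function is bounded below.

**Observation 2.1.** *Let $F$ be a quasiconvex extension of $f\colon A\to\mathbb R$, where $A$ is open and convex. Let $w\in A$, and let $x$ be in the domain of $F$. Then $F(x)\ge f(w)$ in each of the following cases:*

*(a) $w\in(z,x)$ for some $z\in A$ with $f(z)<f(w)$;*

*(b) near $w$, $f$ is a strictly increasing function of $\langle\ell,\cdot\rangle$, and $\langle\ell,x-w\rangle>0$.*

*Proof.* Part (a) follows from the definition. For (b), take $z=w-\mu(x-w)$ with a small $\mu>0$. □

**2.3. Traces.** We need some standard facts about Sobolev functions; see [6]. Part (c) below is Gagliardo's trace inequality [5].

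**Fact 2.2.** *Let $1<q<\infty$ and $f\in W^{1,q}(B)$. Let $T$ be the trace of $f$, and $\overline T$ the mean of $T$ over $S$.*

*(a) For a.e. $\xi\in S$ and a.e. $t\in(\frac12,1)$, we have $|T(\xi)-f(t\xi)|\le\int_t^1|\nabla f(s\xi)|\,ds$.*

*(b) $\|T-\overline T\|_q\lesssim\|\nabla f\|_q$. If $n=2$ and $q<2$, the same bound holds for $\|T-\overline T\|_{q/(2-q)}$. If $q>n$, it holds for $\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$.*

*(c) $\displaystyle\int_S\int_S\frac{|T(\xi)-T(\theta)|^q}{|\xi-\theta|^{n-2+q}}\,d\sigma(\xi)\,d\sigma(\theta)\lesssim\|\nabla f\|_q^q$.*

For $1\le r\le q$, define
$$\omega_r(\rho):=\Big(\rho^{1-n}\int_S\int_{\Delta(\theta,\rho)}|T(\xi)-T(\theta)|^r\,d\sigma(\xi)\,d\sigma(\theta)\Big)^{1/r}.$$
By (c),
$$\omega_q(\rho)\lesssim\rho^{1-1/q}\|\nabla f\|_q.\tag{3}$$

We shall also use Hardy's inequality: if $r>1$ and $\psi$ is absolutely continuous on $[0,d]$, then
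$$\int_0^d|\psi(t)-\psi(0)|^r\,t^{-r}\,dt\le\Big(\frac r{r-1}\Big)^r\int_0^d|\psi'(t)|^r\,dt.$$

## 3. Boundary values of quasiconvex Sobolev functions

**Convention.** *In Sections 3 and 4, $f\colon B\to\mathbb R$ is quasiconvex, and*
$$u(\theta,\rho):=\sup_{K(\theta,\rho)}f,\qquad g(\theta):=\lim_{\rho\to0^+}u(\theta,\rho)=\limsup_{B\ni x\to\theta}f(x)\qquad(\theta\in S).$$

The function $u$ is lower semicontinuous and $g$ is upper semicontinuous. By convexity of $[f<\alpha]$, for distinct $a,b\in S$ we have
$$g(a)<\alpha,\ g(b)<\alpha\quad\Rightarrow\quad(a,b)\subset\operatorname{int}[f<\alpha].\tag{4}$$
In the same way, $f$ extended by $g$ is quasiconvex on $\overline B$. By (4), $g$ takes the value $-\infty$ at most once.

**3.1. Suprema over caps.** The first lemma says that a value taken at a given depth is a lower bound for $f$ on a nearby cap of that depth.

**Lemma 3.1.** *Let $x=(\cos a)\xi$, where $\xi\in S$ and $0<a<\pi/2$. There exists $y\in S$ such that $\angle(y,\xi)\le2a$ and $f\ge f(x)$ on $K(y,a)$.*

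*Proof.* If $[f<f(x)]$ is empty, take $y=\xi$. Otherwise, separate $x$ from this convex set. We get $y'\in S$ such that $f\ge f(x)$ on $K(y',t)$, where $t:=\arccos\langle x,y'\rangle\ge a$.

The point $x$ is the midpoint of two points of $S$ at angular distance $a$ from $\xi$. One of them has scalar product at least $\cos t$ with $y'$, and so $\angle(y',\xi)\le t+a$. Move $y'$ towards $\xi$ along a shortest arc, by the distance $\min\{t-a,\angle(y',\xi)\}$. By (2), the resulting point $y$ has the required properties. □

**Proposition 3.2.** *Let $\frac{n+1}2<q<\infty$, and let $f\in W^{1,q}(B)$ have trace $T$. Then:*

*(a) $\sup_Bf-\overline T\lesssim\|\nabla f\|_q$;*

*(b) $\|u(\cdot,\rho)-T\|_r\lesssim\omega_r(14\rho)+\rho^{2-2/q}\|\nabla f\|_q$ whenever $0<\rho\le\frac13$ and $1\le r\le q$;*

*(c) $g=T$ almost everywhere.*

*Proof.* Put $\nu:=2-\frac{n+1}q>0$. Fix $\theta\in S$ and $0<\rho\le\frac13$. Let $N(\theta,\rho)$ be the $L^q$-norm of $\nabla f$ over $\{t\xi:\xi\in\Delta(\theta,14\rho),\ \frac12<t<1\}$.

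Take any $x_0=(\cos a_0)\xi_0\in K(\theta,\rho)$, so that $0<a_0<\rho$ and $\angle(\xi_0,\theta)<\rho$. Suppose that $x_j=(\cos a_j)\xi_j$ has been chosen and that $a_j<\rho$. Let $y_j$ be the point given by Lemma 3.1 for $x_j$. Then $T\ge f(x_j)$ a.e. on $\Delta(y_j,a_j)$. By Fact 2.2(a), for a.e. $(\xi,a)\in\Delta(y_j,a_j)\times(2a_j,3a_j)$,
$$f((\cos a)\xi)\ge f(x_j)-\int_{\cos3a_j}^1|\nabla f(s\xi)|\,ds.$$
The set $Q_j:=\{s\xi:\xi\in\Delta(y_j,a_j),\ \cos3a_j<s<1\}$ has volume comparable to $a_j^{n+1}$. Averaging in $\xi$ and using Hölder's inequality, we find $x_{j+1}=(\cos a_{j+1})\xi_{j+1}$ such that
$$2a_j<a_{j+1}<3a_j,\qquad\angle(\xi_{j+1},\xi_j)\le3a_j,\qquad f(x_j)-f(x_{j+1})\lesssim a_j^\nu\|\nabla f\|_{L^q(Q_j)}.$$

Stop at the first $m$ with $a_m\ge\rho$. Then $a_m<3\rho$ and $\sum_{j<m}a_j<2\rho$. Hence $\angle(\xi_j,\theta)<7\rho$ for $j\le m$, and $\|\nabla f\|_{L^q(Q_j)}\le N(\theta,\rho)$ for $j<m$. Since $\nu>0$, summation gives
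$$f(x_0)-f(x_m)\lesssim\rho^\nu N(\theta,\rho).$$
Apply Lemma 3.1 once more. It gives $T\ge f(x_m)$ a.e. on a set $\Delta(y_m,\rho)\subset\Delta(\theta,14\rho)$. As $x_0$ was arbitrary, for each $c\in\mathbb R$ we obtain
$$u(\theta,\rho)-c\lesssim\rho^{1-n}\int_{\Delta(\theta,14\rho)}|T-c|\,d\sigma+\rho^\nu N(\theta,\rho).\tag{5}$$

For (a), take $\rho=\frac13$ and $c=\overline T$. This bounds $f$ on the union of the caps $K(\theta,\frac13)$, and hence on its convex hull $B$.

For (b), note that $T\le g\le u(\cdot,\rho)$ a.e. Take $c=T(\theta)$ in (5), and use Jensen's inequality together with the bound $\|N(\cdot,\rho)\|_q\lesssim\rho^{(n-1)/q}\|\nabla f\|_q$, which follows from Fubini's theorem.

Finally, (b) and (3) give (c) as $\rho\to0^+$. □

**3.2. The $L^1$-modulus of continuity of the trace.** Put
$$\beta:=\min\{1,\,2-2/q\}.$$
We begin in the plane, regarding $g$ as a $2\pi$-periodic function. The dyadic iteration below follows the usual proof of Marchaud's inequality (see [4, Chapter 2]).

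**Lemma 3.3.** *Let $n=2$, $\frac32<q<\infty$, $q\ne2$, and $f\in W^{1,q}(B)$. Then*
$$\|g(\cdot+h)-g\|_1\lesssim h^\beta\|\nabla f\|_q\qquad(h>0).$$

*Proof.* Recall that $g=T$ a.e. and that $g$ is bounded above. By Fact 2.2(b) we may assume that $h\le1$, $\|\nabla f\|_q\le1$ and $\overline T=0$. Integrals without limits are taken over a period.

Suppose first that $g$ is bounded below. Put
$$m_h(s):=\inf_{[s,s+h]}g,\qquad M_h(s):=\max\{m_h(s-h),m_h(s)\},\qquad\Phi(h):=\int(g-m_h).$$
The function $m_h$ is upper semicontinuous, hence measurable. Since $m_h(s-h)+m_h(s)=m_{2h}(s-h)+M_h(s)$, we have
$$2\Phi(h)=\Phi(2h)+\int(g-M_h).\tag{6}$$

If $M_h(s)<\alpha<g(s)$, then $g<\alpha$ at some point of $[s-h,s)$ and at some point of $(s,s+h]$. The corresponding chord contains a point $te^{is}$ with $\cos h\le t<1$. By (4), $f<\alpha$ near this point. Thus Fact 2.2(a) gives
$$g(s)-M_h(s)\le\int_{\cos h}^1|\nabla f(te^{is})|\,dt\quad\text{for a.e. }s.$$
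By Hölder's inequality, $\int(g-M_h)\lesssim h^{2-2/q}$. Iterate (6) $k$ times, where $1<2^kh\le2$. Since $q\ne2$, we get
$$\Phi(h)\lesssim2^{-k}\Phi(2^kh)+h\sum_{i=0}^{k-1}(2^ih)^{1-2/q}\lesssim h\int(g-\inf g)+h^\beta.$$
Consequently,
$$\|g(\cdot+h)-g\|_1=2\int\big(g-g(\cdot+h)\big)_+\le2\Phi(h)\lesssim h\int(g-\inf g)+h^\beta.\tag{7}$$

If $q>2$, then $g\ge\operatorname{ess\,inf}f$ everywhere, and the assertion follows from (7) and Fact 2.2(b).

If $q<2$, put $p:=q/(2-q)$ and $\lambda:=h^{-1/p}\ge1$. Since $\|g\|_p\lesssim1$, we have $\|g-\max\{g,-\lambda\}\|_1\lesssim\lambda^{1-p}$. Apply (7), whose proof did not use $\overline T=0$, to the quasiconvex function $\max\{f,-\lambda\}$. This gives
$$\|g(\cdot+h)-g\|_1\lesssim\lambda^{1-p}+h\lambda+h^\beta=3h^\beta,$$
because $1-1/p=\beta$. □

**Lemma 3.4.** *Let $\frac{n+1}2<q<\infty$, $q\ne2$, and $f\in W^{1,q}(B)$. Then $\omega_1(\rho)\lesssim\rho^\beta\|\nabla f\|_q$ for all $\rho>0$.*

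*Proof.* For $n=2$ this follows from Lemma 3.3. Let $n\ge3$, so that $q>2$ and $\beta=1$. For $a,b\in S$, the Haar integral
$$\mu(h):=\int_{O(n)}|T(Ra)-T(Rb)|\,dR$$
depends only on $h=|a-b|$, and $\omega_1(\rho)\lesssim\sup_{h\le\rho}\mu(h)$. So it suffices to prove that $\mu(h)\lesssim h\|\nabla f\|_q$. By Fact 2.2(b) we may assume that $h\le1$.

For $w\in\mathbb R^{n-2}$ with $|w|\le\frac12$, the disc $D_w:=B\cap(\mathbb R^2\times\{w\})$ has radius between $\sqrt3/2$ and $1$. For $a\in\partial D_w$, let $a^+\in\partial D_w$ be the first point in the positive direction with $|a^+-a|=h$. For each $R$ and a.e. $w$, the restriction of $f\circ R$ to $D_w$ is a quasiconvex function in $W^{1,q}(D_w)$ with trace $T\circ R$. By Lemma 3.3,
$$\int_{\partial D_w}|T(Ra)-T(Ra^+)|\,da\lesssim h\,\|\nabla(f\circ R)\|_{L^q(D_w)}.$$
Integration in $w$ and $R$ gives the desired bound. □

We can now prove the main estimate of this section.

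**Proposition 3.5.** *Let $\frac{n+1}2<q<\infty$, $q\ne2$, and $1\le r<r^*(q)$. There exists $s=s(q,r)>2-2/r$ such that every quasiconvex $f\in W^{1,q}(B)$ satisfies*
$$\|u(\cdot,\rho)-g\|_r\lesssim\rho^s\|\nabla f\|_q\qquad(\rho>0).$$

*Proof.* Since $r^*(q)<q$, we can write $r=1+\lambda(q-1)$ with $0\le\lambda<1$. Hölder's inequality, Lemma 3.4 and (3) give
$$\omega_r(\rho)^r\le\omega_1(\rho)^{1-\lambda}\,\omega_q(\rho)^{\lambda q}\lesssim\rho^{\beta(1-\lambda)+\lambda(q-1)}\|\nabla f\|_q^r.$$
The exponent of $\rho$ exceeds $2r-2=2\lambda(q-1)$ exactly when $\lambda<\beta/(\beta+q-1)$, that is, when
$$r<1+\frac{\beta(q-1)}{\beta+q-1}=r^*(q).$$
Moreover, $2-2/q>2-2/r$. So the assertion follows from Proposition 3.2(b,c) for $\rho\le\frac13$. For $\rho>\frac13$, use Proposition 3.2(a) and Fact 2.2(b). □

## 4. Extension from the ball

**4.1. The extension formula.** We write each $x\notin\overline B$ as $x=\theta/\cos\rho$, with $\theta\in S$ and $\rho=\rho(x)\in(0,\pi/2)$. For $y\in S$, we have $\langle x,y\rangle>1$ if and only if $\angle(y,\theta)<\rho$. In this case put
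$$\tau(x,y):=\arccos\frac1{\langle x,y\rangle}\in(0,\rho].$$
Notice that $\tau(x,\theta)=\rho$.

**Definition 4.1.** Let $f$ be bounded above. For $y\in S$ and $\tau>0$, put
$$\Psi(y,\tau):=\frac1{\log2}\int_{4\tau}^{8\tau}u(y,t)\,\frac{dt}t.$$
Define $\widehat f:=f$ on $B$, $\widehat f:=g$ on $S$, and
$$\widehat f(x):=\sup\{\Psi(y,\tau(x,y)):y\in S,\ \langle x,y\rangle>1\}\qquad(|x|>1).$$

The function $\Psi$ is nondecreasing in $\tau$, and $u(y,4\tau)\le\Psi(y,\tau)\le u(y,8\tau)$. So (2) implies that
$$u(\theta,4\rho)\le\widehat f(\theta/\cos\rho)\le u(\theta,9\rho).\tag{8}$$

**Lemma 4.2.** *Let $f$ be bounded above. Then $\widehat f$ is quasiconvex on $\mathbb R^n$ and locally Lipschitz outside $\overline B$, where almost everywhere*
$$|\nabla\widehat f(\theta/\cos\rho)|\lesssim\rho^{-2}\big(u(\theta,10\rho)-g(\theta)\big).\tag{9}$$

*Proof.* Let $w\in(x_1,x_2)$. Suppose that $|w|>1$. Whenever $\langle w,y\rangle>1$, one of the endpoints satisfies $\langle x_i,y\rangle\ge\langle w,y\rangle$, and then $\widehat f(x_i)\ge\Psi(y,\tau(w,y))$. Hence $\widehat f(w)\le\max_i\widehat f(x_i)$.

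Suppose that $|w|\le1$. Write $[x_1,x_2]\cap\overline B=[y_1,y_2]$, with the same orientation. Then $\widehat f(w)\le\max_i\widehat f(y_i)$. If $y_i\ne x_i$, then $y_i\in S$, the point $x_i=\theta_i/\cos\rho_i$ lies outside $\overline B$, and $\langle x_i,y_i\rangle\ge1$. So $\angle(y_i,\theta_i)\le\rho_i$, and (8) gives $g(y_i)\le u(\theta_i,4\rho_i)\le\widehat f(x_i)$. This proves quasiconvexity.

Next, if $x=\theta/\cos\rho$ and $\tau(x,y)\le\rho/3$, then
$$\Psi(y,\tau(x,y))\le u(y,\tfrac83\rho)\le u(\theta,4\rho)\le\Psi(\theta,\tau(x,\theta)).$$
Thus the supremum defining $\widehat f(x)$ can be restricted to those $y$ with $\tau(x,y)>\rho(x)/3$.

Fix $x_0=\theta_0/\cos\rho_0$. By continuity, there is a ball $U$ centered at $x_0$ with the following property. If $\tau(x,y)>\rho(x)/3$ for some $x\in U$, then $\angle(y,\theta_0)<1.1\rho_0$, and $\tau(\cdot,y)$ is defined on $U$ with values in $I:=(0.3\rho_0,\,1.1\rho_0)$. For such $y$ and a.e. $\tau\in I$, (2) gives
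$$0\le\partial_\tau\Psi(y,\tau)=\frac{u(y,8\tau)-u(y,4\tau)}{\tau\log2}\lesssim\frac{u(\theta_0,10\rho_0)-u(\theta_0,\rho_0/10)}{\rho_0}.$$
Moreover, $|\nabla_x\tau|=\cos^2\tau/\sin\tau\lesssim1/\rho_0$ on $U$. Hence $\widehat f$ is Lipschitz on $U$, with constant bounded by the product of these two estimates. Since $u(\theta_0,\rho_0/10)\ge g(\theta_0)$, (9) follows. □

**4.2. Regularity of the extension.**

**Theorem 4.3.** *Let $\frac{n+1}2<q\le\infty$ and $1\le r<r^*(q)$. For every quasiconvex $f\in W^{1,q}(B)$, the function $\widehat f$ is a quasiconvex extension of $f$ belonging to $W^{1,r}_{\rm loc}(\mathbb R^n)$, and*
$$\|\nabla\widehat f\|_{L^r(RB)}\le C(n,q,r,R)\,\|\nabla f\|_{L^q(B)}\qquad(R>1).$$

*If $f$ is $L$-Lipschitz, then $|\nabla\widehat f(x)|\le CL\,(1-1/|x|)^{-1/2}$ a.e. outside $\overline B$. In particular, $\nabla\widehat f$ is then in weak $L^2$ on bounded sets.*

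*Proof.* Since $r^*$ is continuous, we may decrease $q$ and assume that $q\notin\{2,\infty\}$. By Proposition 3.2(a), $f$ is bounded above, so Lemma 4.2 applies.

On $RB\setminus\overline B$ the volume element is at most $R^{n+1}\rho\,d\rho\,d\sigma(\theta)$. By (9) and Proposition 3.5,
$$\int_{RB\setminus\overline B}|\nabla\widehat f|^r\lesssim R^{n+1}\|\nabla f\|_q^r\int_0^{\pi/2}\rho^{sr+1-2r}\,d\rho.$$
The last integral converges because $s>2-2/r$.

By (8) and Proposition 3.5, the functions $\theta\mapsto\widehat f(\theta/\cos\rho)$ are bounded in $L^r(S)$ and converge there to $g$ as $\rho\to0^+$. Thus $\widehat f\in W^{1,r}(RB\setminus\overline B)$, with trace $g$ on $S$. By Proposition 3.2(c), this is also the trace of $f\in W^{1,r}(B)$. Therefore $\widehat f\in W^{1,r}(RB)$, with the stated bound.

If $f$ is $L$-Lipschitz, then $u(\theta,10\rho)-g(\theta)\le10L\rho$. The last assertion follows from (9), since $1-1/|x|=1-\cos\rho\le\rho^2/2$. □

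## 5. Counterexamples on arbitrary convex sets

**Convention.** *In this section, $A\subset\mathbb R^n$ is a nonempty bounded open convex set, and $\Omega$ is any open convex set containing $\overline A$. The functions we construct do not depend on $\Omega$. Implicit constants may depend on $A$.*

**5.1. The case $q\le(n+1)/2$.**

**Proposition 5.1.** *There exists a continuous quasiconvex $f\in W^{1,(n+1)/2}(A)$ such that every quasiconvex extension of $f$ to $\Omega$ equals $+\infty$ on a nonempty open set.*

*Proof.* After a translation and a dilation, $A\subset B$ and there is a point $y\in\partial A\cap S$. The function
$$\psi_y(x):=\log\log\frac{10}{1-\langle x,y\rangle}$$
is quasiconvex on $B$. The section $\{x\in B:\langle x,y\rangle=1-t\}$ has measure $\lesssim t^{(n-1)/2}$. So, for $q=(n+1)/2$,
$$\int_B|\nabla\psi_y|^q\lesssim\int_0^2\frac{dt}{t\,(\log(10/t))^q}<\infty.$$
Let $f:=\psi_y|_A$. By Observation 2.1(b), every quasiconvex extension $F$ satisfies $F(x)\ge\sup_Af=+\infty$ whenever $x\in\Omega$ and $\langle x,y\rangle>1$. □

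Restricting to bounded functions does not remove this threshold.

**Example 5.2.** *There exists a continuous quasiconvex $f\colon B\to[0,1]$ in $W^{1,(n+1)/2}(B)$ with no quasiconvex extension in $W^{1,1}_{\rm loc}(\Omega)$, for any open convex $\Omega\supset\overline B$.*

*Proof.* Choose recursively caps $\Delta(y_j,a_j)$ with $a_j<2^{-j}$, with pairwise disjoint closures, with dense union, and with total measure less than $\sigma(S)$. Put
$$f_j:=\min\{1,(\psi_{y_j}-c_j)_+\},$$
where $c_j$ is so large that $f_j$ vanishes outside $K(y_j,a_j)$ and has norm at most $2^{-j}$ in $W^{1,(n+1)/2}(B)$. Then $f:=\sup_jf_j=\sum_jf_j$ is a continuous quasiconvex function in this space.

By Observation 2.1(b), every quasiconvex extension $F$ satisfies $F(x)\ge1$ whenever $\langle x,y_j\rangle\ge1$ for some $j$. Each $\theta\in S$ outside all the closed caps is a cluster point of $\{y_j\}$. For such $\theta$, we have $F(t\theta)=0$ if $0<t<1$, and $F(t\theta)\ge1$ if $t>1$ and $t\theta\in\Omega$. These $\theta$ form a set of positive measure. This is impossible for a Sobolev function, which has a representative absolutely continuous on almost every ray. □

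**5.2. Rigid functions.** After a translation and a dilation, we assume that the projection $A'$ of $A$ onto the first $n-1$ coordinates contains $[-3,3]^{n-1}$. For $x'\in A'$, put
$$v(x'):=\inf\{t:(x',t)\in A\},\qquad p(x'):=(x',v(x'))\in\partial A.$$
The function $v$ is convex, and it is Lipschitz on $[-3,3]^{n-1}$. Let $v_1$ be its right derivative in the first variable. Since monotone functions are differentiable almost everywhere, we can fix $\kappa>0$ such that the set
$$G:=\{x'\in[-1,1]^{n-1}:v_1(x'+\rho e_1)-v_1(x')\le\kappa\rho\ \text{ for all }\rho\in(0,1]\}$$
has positive measure.

Let $\mathcal Q$ be the class of continuous quasiconvex functions $f\colon\overline A\to[-\infty,\infty)$ which are finite except possibly at one point of $\partial A$. By an extension of $f\in\mathcal Q$ we mean an extension of $f|_A$. For $1<r<\infty$, put
$$J_r(f):=\int_G\int_0^1\big(f(p(x'+\rho e_1))-f(p(x'))\big)_+^r\ \rho^{1-2r}\,d\rho\,dx'.$$

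**Definition 5.3.** A function $f\in\mathcal Q$ is *rigid* if each of its quasiconvex extensions $F$, to any $\Omega$, satisfies
$$F(x)\ge f(y)$$
whenever $x\in\Omega$, $y\in\partial A$, and $\langle\ell,x\rangle>\langle\ell,y\rangle=\max_{\overline A}\langle\ell,\cdot\rangle$ for some vector $\ell$.

**Lemma 5.4.** *If $1<r<\infty$ and a rigid $f\in\mathcal Q$ has a quasiconvex extension $F\in W^{1,r}_{\rm loc}(\Omega)$, then $J_r(f)<\infty$.*

*Proof.* Fix $\rho_0\in(0,1)$ such that the closed $2\kappa\rho_0^2$-neighborhood of $\overline A$ lies in $\Omega$. For $x'\in G$ and $0<\rho<\rho_0$, put
$$x:=p(x')-2\kappa\rho^2e_n,\qquad y:=p(x'+\rho e_1).$$
If $\zeta$ is a subgradient of $v$ at $x'+\rho e_1$, then $\ell:=(\zeta,-1)$ supports $\overline A$ at $y$. Moreover,
$$\begin{aligned}\langle\ell,x-y\rangle&=2\kappa\rho^2-\rho\zeta_1+v(x'+\rho e_1)-v(x')\\&\ge2\kappa\rho^2-\rho\big(v_1(x'+\rho e_1)-v_1(x')\big)>0.\end{aligned}$$
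So $F(x)\ge f(y)$ by rigidity.

For a.e. $x'\in G$, the function $t\mapsto F(p(x')-te_n)$ has an absolutely continuous representative on $|t|\le2\kappa\rho_0^2$. Its value at $0$ is $f(p(x'))$, by continuity of $f$ on $\overline A$. Apply Hardy's inequality, substitute $t=2\kappa\rho^2$, and integrate over $G$. This shows that the part of $J_r(f)$ with $\rho<\rho_0$ is finite. The remaining part is finite because $f$ is bounded above and its trace belongs to $L^r(\partial A)$. □

Let $f_0\in\mathcal Q$. We call $\alpha_0\in f_0(\overline A)$ an *$r$-singular level* of $f_0$ if the following holds: $J_r(f)=\infty$ whenever $f\in\mathcal Q$ differs from $f_0$ by a constant on $f_0^{-1}(V)$, for some neighborhood $V$ of $\alpha_0$ in $[-\infty,\infty)$.

**Proposition 5.5.** *Let $1<q\le\infty$, $1<r<\infty$, and $f_0\in\mathcal Q\cap W^{1,q}(A)$. Suppose that $-\infty$ is an $r$-singular level of $f_0$, or that $f_0$ has uncountably many $r$-singular levels. Then there exists a rigid $f\in\mathcal Q\cap W^{1,q}(A)$ with $J_r(f)=\infty$.*

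*Proof.* The support function of $\overline A$ is differentiable almost everywhere. Hence there is a dense sequence $\{\ell_k\}_{k\ge1}$ in $S$ such that each $\langle\ell_k,\cdot\rangle$ attains its maximum over $\overline A$ at a unique point $y_k$ (see [7, Section 1.7]). Call $k$ *active* if $f_0(y_k)$ is finite. By hypothesis, there is an $r$-singular level $\alpha_0=f_0(z_0)$ which differs from $f_0(y_k)$ for every active $k$.

We shall construct functions $f_k\in\mathcal Q\cap W^{1,q}(A)$ and numbers $1=\delta_0\ge\delta_1\ge\dots>0$ with the following properties.

(i) $|f_k-f_{k-1}|\le2^{-k}\delta_{k-1}$ on $A$, and $|\nabla f_k|\le|\nabla f_{k-1}|+2^{-k}$ a.e.

(ii) $f_k$ differs from $f_0$ by a constant on $f_0^{-1}(V_k)$, for a neighborhood $V_k$ of $\alpha_0$. Also, $f_k(y_i)\ne f_k(z_0)$ for all active $i$.

(iii) If $f\in\mathcal Q$ and $|f-f_k|\le\delta_k$ on $A$, then $J_r(f)>k$. If moreover $k$ is active, then every quasiconvex extension $F$ of $f$ satisfies $F\ge f(y_k)-2^{-k}$ on $\Omega\cap Z_k$, where
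$$Z_k:=\{x:|x|\le k,\ \langle\ell_k,x-y_k\rangle\ge0\}.$$

Property (ii) holds for $k=0$. In general it implies $J_r(f_k)=\infty$. So, by Fatou's lemma, the first assertion of (iii) holds for every sufficiently small $\delta_k$. If $k$ is not active, we can therefore take $f_k:=f_{k-1}$.

Let $k$ be active, and put $a:=f_{k-1}(y_k)$. Choose $\varepsilon>0$ such that
$$2\varepsilon\le2^{-k}\delta_{k-1}\qquad\text{and}\qquad3\varepsilon<|a-f_{k-1}(z_0)|.$$
Let $\varphi$ be the continuous function which equals $a$ on $[a-\varepsilon,a+\varepsilon]$ and has slope $1$ elsewhere. By uniqueness of $y_k$, there is $\eta\in(0,\varepsilon)$ such that $|f_{k-1}-a|<\varepsilon$ on the cap
$$C:=\{x\in\overline A:\langle\ell_k,x-y_k\rangle>-\eta\}.$$
Define
$$f_k:=\varphi\circ f_{k-1}+\chi,\qquad\chi(x):=2^{-k}\big(\langle\ell_k,x-y_k\rangle+\eta\big)_+.$$
Thus $f_k=a+\chi$ on $C$, and $f_k=\varphi\circ f_{k-1}$ outside $C$. It follows that
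$$[f_k\le\alpha]=\begin{cases}[\varphi\circ f_{k-1}\le\alpha]&\text{if }\alpha<a,\\ [\varphi\circ f_{k-1}\le\alpha]\cap[\chi\le\alpha-a]&\text{if }\alpha\ge a.\end{cases}$$
So $f_k\in\mathcal Q$, and (i) holds.

Near the value $f_{k-1}(z_0)$ the function $\varphi$ is a translation, and $\chi$ vanishes wherever $f_{k-1}$ takes such values. This gives the first part of (ii). We have $|f_k(z_0)-a|>2\varepsilon$, while $|f_k-a|<\varepsilon$ on $C$. Since $\varphi$ takes each value other than $a$ only once, $f_k(y)=f_k(z_0)$ implies $f_{k-1}(y)=f_{k-1}(z_0)$. This gives the second part.

To complete (iii), fix $w\in C\cap A$. Choose $\mu>0$ such that $z_x:=w-\mu(x-w)\in C\cap A$ for all $x\in Z_k$. Then
$$f_k(w)-f_k(z_x)\ge2^{-k}\mu\langle\ell_k,y_k-w\rangle>0,\qquad f_k(w)>f_k(y_k)-2^{-k}.$$
The first bound is uniform in $x$. So, if $\delta_k$ is small enough, every $f$ as in (iii) satisfies $f(w)>f(z_x)$ for all $x\in Z_k$, and $f(w)>f(y_k)-2^{-k}$. Now apply Observation 2.1(a). The construction is complete.

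By (i), the functions $f_k$ converge to some $f\in\mathcal Q\cap W^{1,q}(A)$, and $|f-f_k|\le\delta_k$ on $A$ for all $k$. Hence $J_r(f)=\infty$.

It remains to prove that $f$ is rigid. Let $F,x,y,\ell$ be as in Definition 5.3, and let $\alpha<f(y)$ be real. Strictly separate $y$ from the compact convex set $[f\le\alpha]$, and add a small positive multiple of the separating vector to $\ell$. After normalizing, we obtain $\ell'\in S$ such that
$$\sup_{[f\le\alpha]}\langle\ell',\cdot\rangle<\langle\ell',y\rangle\qquad\text{and}\qquad\max_{\overline A}\langle\ell',\cdot\rangle<\langle\ell',x\rangle.$$
(If $[f\le\alpha]$ is empty, take $\ell'=\ell/|\ell|$.) These conditions are open in $\ell'$, so they hold for infinitely many $\ell_k$. For such $k\ge|x|$, we have $f(y_k)>\alpha$, the index $k$ is active, and $x\in Z_k$. By (iii), $F(x)\ge\alpha-2^{-k}$. Letting $k\to\infty$ and then $\alpha\to f(y)$ completes the proof. □

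**5.3. Failure at the critical exponent.** We now come to the main negative result.

**Theorem 5.6.** *Let $A\subset\mathbb R^n$ be a nonempty bounded open convex set, and let $\frac{n+1}2<q\le\infty$. There exists a continuous quasiconvex $f\in W^{1,q}(A)$ which has no quasiconvex extension in $W^{1,r^*(q)}_{\rm loc}(\Omega)$, for any open convex $\Omega\supset\overline A$.*

*In particular, some Lipschitz quasiconvex function on $A$ has no quasiconvex extension in $W^{1,2}_{\rm loc}(\Omega)$, for any such $\Omega$.*

*Proof.* Put $r:=r^*(q)>1$. By Lemma 5.4, it suffices to find $f_0$ satisfying the hypotheses of Proposition 5.5.

By Fubini's theorem, there is a Borel set $E\subset[-1,1]$ of positive measure such that the sections $\{x'\in G:x'_1=s\}$, $s\in E$, have $(n-2)$-dimensional measure bounded away from zero. For $n=2$ we take $E=G$.

*Case 1: $q=\infty$.* Here $r=2$. Let $f_0(x):=x_1$. The integrand of $J_2(f_0)$ equals $1/\rho$, and so every density point of $E$ is a $2$-singular level.

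*Case 2: $q\le2$.* Here $n=2$ and $r=3q/(q+2)<q$. Let $s_0$ be a density point of $G$, and put $z:=p(s_0)$. Define
$$f_0(x):=-\psi(|x-z|),\qquad\psi(t):=\int_{\min\{t,1/2\}}^{1/2}s^{-2/q}\,|\log s|^{-1/r}\,ds.$$
Then $\psi(0)=\infty$ and $f_0\in\mathcal Q$. Moreover $f_0\in W^{1,q}(A)$, because $\int_0^{1/2}s^{-1}|\log s|^{-q/r}\,ds<\infty$.

Let $L$ be a Lipschitz constant of $p$ on $[-3,3]$. If $\rho$ is small and $s_0<s<s_0+\rho/(2L)$, then $|p(s)-z|\le\rho/2$ and $|p(s+\rho)-z|\ge\rho$. Hence
$$f_0(p(s+\rho))-f_0(p(s))\ge\psi(\rho/2)-\psi(\rho)\gtrsim\rho^{1-2/q}|\log\rho|^{-1/r}.$$
The set of such $s$ belonging to $G$ has measure $\gtrsim\rho$. Suppose that $f\in\mathcal Q$ differs from $f_0$ by a constant near $z$. Then, for some small $\rho_0>0$,
$$J_r(f)\gtrsim\int_0^{\rho_0}\rho^{2-r(1+2/q)}\,\frac{d\rho}{|\log\rho|}=\int_0^{\rho_0}\frac{d\rho}{\rho\,|\log\rho|}=\infty.$$
So $-\infty$ is an $r$-singular level.

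*Case 3: $2<q<\infty$.* Here $r=2-1/q$. The trace of $f_0$ will be a Cantor staircase in the variable $x_1$. Inside $A$ its level sets spread out, all bending in the same direction, so that the sub-level sets stay convex.

*Construction.* For $j\ge1$, put
$$b_j:=c\,(j^q2^{-j})^{1/(q-2)},\qquad m_j:=j^{-q/2},\qquad t_j:=2^{-j}b_j/m_j,$$
where $c$ is chosen so that $\sum_jb_j=1$. Notice that $M:=\sum_jm_j<\infty$ and $t_j\to0$. For $\alpha\in[0,1]$ and $t\ge0$, define
$$P(\alpha,t):=\sum_{j\ge1}\min\big\{b_j\alpha,\ b_j2^{-j}\lfloor2^j\alpha\rfloor+m_jt\big\}.$$
As a function of $t$, $P$ is concave, nondecreasing and $M$-Lipschitz. The $j$-th term is nondecreasing in $\alpha$, and it equals $b_j\alpha$ when $t\ge t_j$. As a function of $\alpha$, $P$ is right-continuous and strictly increasing, with $P(0,t)=0$ and $P(1,t)=1$.

Let $H(\cdot,t)\colon\mathbb R\to[0,1]$ be the generalized inverse of $P(\cdot,t)$, determined by
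$$H(s,t)\le\alpha\iff s\le P(\alpha,t)\qquad(0\le\alpha<1).\tag{10}$$
Then $H(\cdot,t)$ is continuous and nondecreasing, and it is $b_j^{-1}$-Lipschitz when $t\ge t_j$. Furthermore,
$$H(s-M|t-t'|,\,t)\le H(s,t')\le H(s+M|t-t'|,\,t).$$
So $H$ is jointly continuous, it is locally Lipschitz for $t>0$, and $|\partial_tH|\le M\,\partial_sH$ almost everywhere.

Write $P_0:=P(\cdot,0)$ and $\gamma:=H(\cdot,0)$. By Fubini's theorem, there exists $s_0\in[-2,1]$ for which the set
$$\Lambda:=\{\alpha\in(0,1):s_0+P_0(\alpha)\text{ is a density point of }E\}$$
has positive measure. Let $d(x):=\operatorname{dist}(x,\partial A)$, which is concave on $\overline A$, and define
$$f_0(x):=H(x_1-s_0,\,d(x)).$$
For $0\le\alpha<1$, (10) gives $[f_0\le\alpha]=\{x\in\overline A:x_1-s_0\le P(\alpha,d(x))\}$. This set is convex because $P(\alpha,d(\cdot))$ is concave. Hence $f_0\in\mathcal Q$.

*The function $f_0$ belongs to $W^{1,q}(A)$.* For $t\ge t_j$ we have $\int_{\mathbb R}(\partial_sH)^q\,ds\le b_j^{1-q}$. For each $t\in(0,t_1)$, use this with the first $j$ such that $t_j\le t$. We obtain
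$$\int_0^{t_1}\!\!\int_{\mathbb R}(\partial_sH)^q\,ds\,dt\le\sum_{j\ge2}b_j^{1-q}t_{j-1}\lesssim\sum_j\frac{2^{-j}b_j^{2-q}}{m_j}\lesssim\sum_jj^{-q/2}<\infty.\tag{11}$$

Choose $t_*\in(0,t_1)$ such that each section $A\cap\{x_1=s\}$, $|s|\le2$, contains a point where $d\ge2t_*$. Let $0\le t<t'\le t_*$. By concavity of $d$, the homothety centered at that point with ratio $1-(t'-t)/t_*$ maps the part of the section where $d\ge t$ into the part where $d\ge t'$. So the part where $t\le d<t'$ has $(n-1)$-dimensional measure $\lesssim t'-t$.

Therefore the map $x\mapsto(x_1,d(x))$ sends Lebesgue measure on $\{x\in A:|x_1|\le2,\ d(x)<t_*\}$ to a planar measure with bounded density. The chain rule thus applies almost everywhere on this set, and (11) shows that $|\nabla f_0|^q$ is integrable there. On the rest of $A$ the gradient of $f_0$ is bounded. Since $f_0$ is bounded and locally Lipschitz in $A$, it belongs to $W^{1,q}(A)$.

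*Singular levels.* Put $\lambda_k:=2^{-k}\sum_{j>k}b_j$. Then $\lambda_{k+1}\le\lambda_k/2$, and $\lambda_k$ is comparable to $2^{-k}b_k$. Since $r-1=(q-1)/q$ and $3-2r=(2-q)/q$,
$$2^{-k(r-1)}\lambda_k^{3-2r}\gtrsim\big(2^{-k}b_k^{2-q}\big)^{1/q}\gtrsim\frac1k.\tag{12}$$
By (10),
$$\gamma(s+\rho)-\gamma(s)=\big|\{\alpha\in(0,1):s\le P_0(\alpha)<s+\rho\}\big|.\tag{13}$$
On each dyadic interval $[i2^{-k},(i+1)2^{-k})$, the oscillation of $P_0$ is at most $\lambda_k$. For a fixed $\alpha\in(0,1)$, consider the pairwise disjoint sets
$$W_k(\alpha):=\{(s,\rho):s_0+s\in E,\ \ \lambda_k<P_0(\alpha)-s<2\lambda_k,\ \ 3\lambda_k<\rho<4\lambda_k\}.$$
If $(s,\rho)\in W_k(\alpha)$, then $[s,s+\rho)$ contains $[P_0(\alpha)-\lambda_k,P_0(\alpha)+\lambda_k]$. By (13), this gives $\gamma(s+\rho)-\gamma(s)\ge2^{-k}$.

Let $\alpha_0\in(0,1)$ be a density point of $\Lambda$. Suppose that $f\in\mathcal Q$ differs from $f_0$ by a constant on $f_0^{-1}(V)$, where $V$ is an open neighborhood of $\alpha_0$. Recall that $f_0(p(x'))=\gamma(x'_1-s_0)$ and $\gamma(P_0(\alpha))=\alpha$. For each $\alpha\in\Lambda\cap V$ and all $k$ beyond some $k(\alpha)$, the set $W_k(\alpha)$ has area at least $\lambda_k^2/2$, and its points satisfy $\rho<1$ and $\gamma(s),\gamma(s+\rho)\in V$.

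Restrict the integral $J_r(f)$ to the pairs for which both values of $\gamma$ lie in $V$, and express one factor $\gamma(s+\rho)-\gamma(s)$ by (13). Tonelli's theorem and (12) give
$$\begin{aligned}J_r(f)&\gtrsim\int_{\Lambda\cap V}\ \sum_{k\ge k(\alpha)}\iint_{W_k(\alpha)}\big(\gamma(s+\rho)-\gamma(s)\big)^{r-1}\rho^{1-2r}\,ds\,d\rho\,d\alpha\\&\gtrsim\int_{\Lambda\cap V}\ \sum_{k\ge k(\alpha)}2^{-k(r-1)}\lambda_k^{3-2r}\,d\alpha=\infty.\end{aligned}$$
So all density points of $\Lambda$ are $r$-singular levels, and there are uncountably many of them. □

**Remark 5.7.** The rigid Lipschitz function $f$ obtained from Case 1 also shows that the Hölder exponent $\frac12$, given by [1, Theorem 5.7] for the ball, cannot be exceeded on any $A$. Suppose that a quasiconvex extension were $a$-Hölder near $\overline A$, with $a>\frac12$. The first part of the proof of Lemma 5.4 would give $f(p(x'+\rho e_1))-f(p(x'))\le C\rho^{2a}$ for $x'\in G$ and small $\rho$. Then $J_2(f)$ would be finite, a contradiction.

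Theorem 4.3, Proposition 5.1 and Theorem 5.6 together give the result announced in the Introduction.

**Corollary 5.8.** *Let $n\ge2$ and $1\le q,r\le\infty$. The following assertions are equivalent:*

*(a) $(q,r)$ is admissible for the Euclidean unit ball of $\mathbb R^n$;*

*(b) $(q,r)$ is admissible for some nonempty bounded open convex subset of $\mathbb R^n$;*

*(c) $q>\frac{n+1}2$ and $r<r^*(q)$.*
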